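\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\Cov}{\operatorname{Cov}}\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}\newcommand{\ind}{\mathbf 1}\newcommand{\inj}{\operatorname{inj}}
\newcommand{\Ot}{\widetilde O}\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\inn}{\operatorname{in}}\newcommand{\out}{\operatorname{out}}

\title{The Complexity of Exact Covariance Estimation\\ for Spearman's Rho and Rank L-Comoments}
\author{Claude}
\date{Autonomous unpublished manuscript}
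\begin{document}
\maketitle

\begin{abstract}
Spearman's rho and its higher-order versions, the rank L-comoments, can be computed in nearly linear time. We study the cost of the minimum-variance unbiased estimator of their finite-sample covariance. For Spearman's rho, computing this estimator is equivalent, up to logarithmic factors, to counting the 4-cycles of a graph with $n$ edges. The same is true of the exact bootstrap variance. For any two rank L-comoments we give an algorithm with exponent $2-1/\ell$, where $\ell$ is an explicit function of their degrees. A smaller exponent would count $(2\ell-1)$-cliques polynomially faster than exhaustive search. Under the combinatorial clique hypothesis, our exponent is therefore optimal among combinatorial algorithms for every entry of the covariance matrix. For multivariate Spearman's rho, quadratic time suffices up to logarithmic factors, and under the strong exponential time hypothesis no smaller exponent works in all dimensions. In the bivariate case, randomization gives an exactly unbiased estimator in nearly linear time, with additional variance $O(n^{-5})$.
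\end{abstract}

\section{Introduction}\label{sec:intro}
The L-comoments of \citet{SerflingXiao2007} extend the L-moments of \citet{Hosking1990} to pairs of variables. When both variables are replaced by their ranks, the L-comoments depend only on the copula. The first of them is proportional to Spearman's rho. The higher ones are used to fit copula models \citep{BrahimiChebanaNecir2015}, and the full array of Legendre rank correlations underlies the smooth tests of independence of \citet{KallenbergLedwina1999}. These statistics are cheap to compute, and their joint use requires their sampling covariance.

\citet{Hoeffding1948} gave the exact variance of Spearman's coefficient under arbitrary dependence, and his theory yields an unbiased estimator of the covariance of any two U-statistics. As written, that estimator is a sum over pairs of disjoint subsamples, so its use depends on finding a shorter calculation. Such calculations are known for Kendall's tau \citep{CliffCharlin1991}, for univariate L-moments \citep{ElamirSeheult2004}, and for a univariate maximum mean discrepancy \citep{ZhongEtAl2026}. \citet{HutsonErnst2000} did the corresponding work for the exact bootstrap variance of L-statistics. Most recently, \citet{SeenoiPark2026} reduced the cost for second and third L-comoments from $O(n^6)$ to $O(n^2)$. These results raise a general question. Can an exact covariance estimate always be made as cheap as the statistic itself, and if not, what does it cost? We answer this question for rank L-comoments of all degrees, with lower bounds that are conditional on standard hypotheses of complexity theory.

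The closest algorithmic work concerns permutation patterns. \citet{EvenZoharLeng2021} count all patterns of length four in about $n^{3/2}$ steps, and some of them in nearly linear time. \citet{DudekGawrychowski2020} proved that counting any of the remaining ones is equivalent to counting 4-cycles in a sparse graph. \citet{BeniaminiLavee2025} count patterns of length up to seven in about $n^2$ steps. The estimators considered here involve signed combinations of patterns of length six or more, with no bound on the length as the degrees grow. Hardness of single patterns does not decide the cost of such a combination, because the hard parts can cancel. Indeed, the rank L-comoments are themselves combinations of long patterns.

Let $\widehat\delta_{rs}$ be the sample rank L-comoment of degrees $r$ and $s$, defined in Section~\ref{sec:def}. For the covariance of $\widehat\delta_{rs}$ and $\widehat\delta_{r's'}$, put
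\begin{equation}\label{eq:pq}
p=\min(r,s'),\qquad q=\min(r',s),\qquad
\ell=\ell(p,q)=\begin{cases}p+1,&p=q,\\ \min(p,q)+2,&p\ne q.\end{cases}
\end{equation}
The notation $\Ot$ suppresses powers of $\log n$. We prove three main results.
\begin{description}[leftmargin=0pt,font=\normalfont\itshape,itemsep=2pt]
\item[First,] the unbiased covariance estimator can be computed in $\Ot(n^{2-1/\ell})$ time (Theorem~\ref{thm:upper}), and any smaller exponent would beat exhaustive search for $(2\ell-1)$-cliques by a polynomial factor (Theorem~\ref{thm:clique}). For the rank analogue of the matrix studied by \citet{SeenoiPark2026}, the exponent is $5/3$. The most expensive entry is the covariance between the two directions.
\item[Second,] the unbiased variance estimator and the exact bootstrap variance of the ordinary Spearman coefficient are each equivalent to counting 4-cycles (Theorem~\ref{thm:spearman}). This equivalence is unconditional. It gives $O(n^{1.48})$ algorithms, and it excludes exponents below $4/3$ under the 4-cycle conjecture.
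\item[Third,] for multivariate Spearman's rho the unbiased variance estimator costs $\Ot(n^2)$. Under the strong exponential time hypothesis, the best exponent tends to two as the dimension grows (Theorem~\ref{thm:multi}).
\end{description}
We know of no earlier lower bound of this kind for a variance estimator, and of no earlier subquadratic algorithm covering all degrees.

Several ideas in the proofs come from elsewhere. The algorithm combines a sparse factorization of butterfly type \citep{LiEtAl2015} with the separation of high and low degrees of \citet{AlonYusterZwick1997}. Our use of dyadic boxes, and the placement of a graph in four quadrants, follow \citet{DudekGawrychowski2020}. Isolating one term of a signed sum by interpolation is in the spirit of \citet{CurticapeanDellMarx2017}, and the encoding of a clique by overlapping tuples is related to \citet{LincolnEtAl2018}.

Section~\ref{sec:def} defines the estimators, and Section~\ref{sec:structure} reduces them to one family of double sums. Section~\ref{sec:fast} gives the algorithms and Section~\ref{sec:lower} the lower bounds. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss and summarize the results. The appendix states the standard facts and the hypotheses that we use.

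\section{Rank L-comoments and sample constructions}\label{sec:def}

\subsection{Definitions}
Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)$ with continuous margins, and put $U=F_X(X)$ and $V=F_Y(Y)$. Write $(a)_t=a(a-1)\cdots(a-t+1)$. The shifted Legendre polynomial $P_r(u)=\sum_{a=0}^r\kappa_{ra}u^a$ satisfies
\begin{equation}\label{eq:deriv}
\sum_a\kappa_{ra}(a)_t=P_r^{(t)}(1)=\frac{(r+t)!}{t!\,(r-t)!}>0,\qquad 0\le t\le r,
\end{equation}
and $P_r^{(t)}(1)=0$ for $t>r$.

\begin{definition}[Rank L-comoments]
For $r,s\ge1$, the rank L-comoment of degrees $r$ and $s$ is $\delta_{rs}=\E\{P_r(U)P_s(V)\}$.
\end{definition}

Spearman's rho is $3\delta_{11}$. The two directional L-comoments of order $m$ of the pair $(U,V)$ are $\lambda_m^{[UV]}=\delta_{1,m-1}/2$ and $\lambda_m^{[VU]}=\delta_{m-1,1}/2$.

\subsection{Estimation of rank L-comoments and their covariance}
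Conditioning on the first argument shows that the kernel
\begin{equation}\label{eq:kernel}
H_{rs}(z_0,\ldots,z_{r+s})=\sum_{a=0}^r\sum_{b=0}^s\kappa_{ra}\kappa_{sb}
\prod_{t=1}^a\ind(x_t<x_0)\prod_{t=1}^b\ind(y_{r+t}<y_0)
\end{equation}
has mean $\delta_{rs}$. Let $\widehat\delta_{rs}$ be its average over all ordered tuples of distinct observations.

Fix $r,s,r',s'\ge1$, put $K=r+s+r'+s'+2$, and assume $n\ge K$. Regard the product $H_{rs}H_{r's'}$ as a function of $K$ separate arguments, and let $D$ be its sum over all ordered $K$-tuples of distinct observations. By independence, $\E(D)=(n)_K\delta_{rs}\delta_{r's'}$. Hence
\begin{equation}\label{eq:C}
\widehat C=\widehat\delta_{rs}\widehat\delta_{r's'}-\frac{D}{(n)_K}
\end{equation}
is unbiased for $\Cov(\widehat\delta_{rs},\widehat\delta_{r's'})$. This is the disjoint-subset construction used by \citet{SeenoiPark2026}. Over the absolutely continuous distributions, $\widehat C$ is the only symmetric unbiased estimator, up to null sets, and it has minimum variance (Appendix~\ref{app}).

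We call the $K$ arguments \emph{slots}. Expanding both kernels by \eqref{eq:kernel} gives one term $\Gamma$ for each $(a,b,a',b')$, with coefficient $\kappa_\Gamma=\kappa_{ra}\kappa_{sb}\kappa_{r'a'}\kappa_{s'b'}$. The first argument of each kernel is its \emph{center}. A slot that is compared with a center is an \emph{$x$-leaf} or a \emph{$y$-leaf} of that center, and the comparison is an \emph{edge} of $\Gamma$. The other slots are unconstrained. Then
\begin{equation}\label{eq:D}
D=\sum_\Gamma\kappa_\Gamma\inj(\Gamma),
\end{equation}
where $\inj(\Gamma)$ counts the assignments of distinct observations to the slots that satisfy all edges.

Throughout, the degrees are fixed, the sample has no ties, and the output is an exact rational number. Operations on integers of $O(\log n)$ bits have unit cost. After sorting, we may assume that each coordinate takes the values $0,\ldots,n-1$. We write these values with $L=\lceil\log_2n\rceil$ binary digits, and $x|_\alpha$ denotes the first $\alpha$ digits of $x$.

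\section{Structure of the unbiased covariance estimator}\label{sec:structure}
In this section we remove all summations except those over the two centers. Define
\begin{equation*}
N(x,y)=\#\{k:X_k<x,\ Y_k<y\},\qquad N_{ij}=N(X_i,Y_j).
\end{equation*}
After $\Ot(n)$ preprocessing, any value of $N$ is available in $\Ot(1)$ time (Appendix~\ref{app}). Put $\xi_i=(N(X_i,\infty),N(\infty,Y_i),N_{ii})$. For $i\ne j$, we call $N_{ij}$ and $N_{ji}$ the \emph{cross counts}, and we call $\sigma(i,j)=(\sgn(X_i-X_j),\sgn(Y_i-Y_j))$ the \emph{orientation} of the pair. A \emph{pair sum of type $(p,q)$} is a quantity
\begin{equation}\label{eq:pairsum}
\sum_{i\ne j}G_{\sigma(i,j)}(n,\xi_i,\xi_j,N_{ij},N_{ji}),
\end{equation}
where the four $G_\sigma$ are fixed integer polynomials of degree at most $p$ in $N_{ij}$ and at most $q$ in $N_{ji}$.

\begin{lemma}[Pair expansion]\label{lem:pair}
With $p$ and $q$ as in \eqref{eq:pq}, $D$ is a pair sum of type $(p,q)$. Each $\widehat\delta_{rs}$ can be computed in $\Ot(n)$ time.
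\end{lemma}
\begin{proof}
Assign $i$ to the first center and $j$ to the second. For a set $B$ of other slots, let $n_B(i,j)$ be the number of observations $k\ne i,j$ that satisfy the constraints of every slot in $B$. By the distinct-index formula \eqref{eq:mobius},
\begin{equation}\label{eq:expand}
\inj(\Gamma)=\sum_{i\ne j}\sum_\Pi\prod_{B\in\Pi}(-1)^{|B|-1}(|B|-1)!\,n_B(i,j),
\end{equation}
where $\Pi$ runs over the partitions of the $K-2$ slots that are not centers.

The constraints of $B$ read $X_k<x$ and $Y_k<y$. Here $x$ is the smallest $X$ value of a center with an $x$-leaf in $B$, or $\infty$ if there is none, and $y$ is defined likewise. The orientation determines which center attains each minimum. It also determines whether $Z_i$ or $Z_j$ satisfies the constraints. For a given orientation, $n_B(i,j)$ therefore differs by a constant from $n$, from a component of $\xi_i$ or $\xi_j$, or from a cross count.

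The count $N_{ij}$ occurs only if $B$ contains an $x$-leaf of the first center and a $y$-leaf of the second. At most $\min(r,s')=p$ blocks of $\Pi$ can do so. Similarly, at most $q$ blocks give $N_{ji}$. This proves the first assertion. With only one center, the same formula writes $(n)_{r+s+1}\widehat\delta_{rs}$ as a sum over $i$ of a polynomial in $n$ and $\xi_i$.
\end{proof}

We next remove the orientation. For weight vectors $u$ and $v$, define the \emph{cross sum}
\begin{equation}\label{eq:cross}
S_{pq}(u,v)=\sum_{i,j}u_iv_jN_{ij}^{\,p}N_{ji}^{\,q}.
\end{equation}

\begin{proposition}[Reduction to cross sums]\label{prop:local}
In $\Ot(n)$ time, a pair sum of type $(p,q)$ can be written as a sum of cross sums $S_{p'q'}$ with $p'\le p$ and $q'\le q$. These cross sums are formed on subsamples whose sizes add up to $O(n\log^2n)$, and their weights are integers bounded by a polynomial in $n$.
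\end{proposition}
\begin{proof}
A \emph{box} $Q=[x_0,x_1)\times[y_0,y_1)$ is specified by an $x$-prefix and a $y$-prefix, each of length less than $L$. The next digits divide it into four quadrants. Each observation lies in $L^2$ boxes. Assign a pair $i\ne j$ to the box given by the longest common prefixes of $X_i,X_j$ and of $Y_i,Y_j$. The pairs of orientation $\sigma$ assigned to $Q$ are exactly those with $Z_i$ in one specified quadrant of $Q$ and $Z_j$ in the opposite quadrant.

Let $N^Q$ be the function $N$ for the observations in $Q$. For $Z_i,Z_j\in Q$,
\begin{equation*}
N_{ij}=N^Q_{ij}+N(X_i,y_0)+N(x_0,Y_j)-N(x_0,y_0),
\end{equation*}
and similarly for $N_{ji}$. Substitute these expressions in $G_\sigma$ and expand. Each of the boundedly many monomials has the form $u_iv_j(N^Q_{ij})^{p'}(N^Q_{ji})^{q'}$ with $p'\le p$ and $q'\le q$. The two quadrant restrictions are absorbed in $u$ and $v$. Each weight requires a bounded number of values of $N$, and only nonempty boxes need to be visited.
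\end{proof}

Consequently, if the cross sums in Proposition~\ref{prop:local} can be computed with an exponent $\gamma\ge1$, then the pair sum can be computed in $\Ot(n^\gamma)$ time.

\section{Computation of the covariance estimator}\label{sec:fast}

\subsection{Sparse factorization of the cross counts}
The matrix $(N_{ij}^{\,p})$ is dense, but it has a short description by paths. A \emph{network of depth $k$} consists of layers of vertices $V_0,\ldots,V_k$, at most $n$ weighted arcs from each layer to the next, and two vertices $\inn(i)\in V_0$ and $\out(i)\in V_k$ for each observation $i$. The weight of a path is the product of the weights of its arcs. The \emph{matrix} $M$ of the network has as its entry $M_{ij}$ the total weight of the paths from $\inn(j)$ to $\out(i)$. Vertices that are never used are not stored. For fixed $k$, passing a vector through the layers gives $\sum_{i,j}u_iv_jM_{ij}$ in $O(n)$ operations.

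\begin{lemma}[Sparse factorization]\label{lem:net}
For fixed $p\ge0$, the matrix $(N_{ij}^{\,p})$ is the sum of the matrices of $L^{2p}$ networks of depth $p$. They have polynomially bounded integer weights and can be constructed in $\Ot(n)$ time.
\end{lemma}
\begin{proof}
For $p=0$, take a single vertex. Now let $p\ge1$.

\emph{Step 1 (expansion).} If $X_k<x$, there is exactly one $\alpha\in\{1,\ldots,L\}$ such that $X_k|_\alpha$ ends in $0$ and $x|_\alpha$ is the same word with the last digit changed to $1$. If $X_k\ge x$, there is no such $\alpha$. Applying this to both coordinates gives
\begin{equation*}
N(x,y)=\sum_{\alpha,\beta=1}^LW^{\alpha\beta}(x|_\alpha,y|_\beta),
\end{equation*}
where each observation adds one to at most one entry of the array $W^{\alpha\beta}$. Thus $N(x,y)^p$ is a sum of $L^{2p}$ products
\begin{equation}\label{eq:product}
\prod_{l=1}^kW_l(x|_{\alpha_l},y|_{\beta_l}),
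\end{equation}
with $k=p$, in which every array has at most $n$ nonzero entries.

\emph{Step 2 (ordering the factors).} Suppose that $\alpha_l\le\alpha_{l'}$ and $\beta_l\le\beta_{l'}$ for some $l\ne l'$. The arguments of $W_{l'}$ then determine those of $W_l$, so we can multiply $W_l$ into $W_{l'}$ without creating nonzero entries. After doing this as often as possible and relabeling, we have $k\le p$, $\alpha_1<\cdots<\alpha_k$, and $\beta_1>\cdots>\beta_k$.

\emph{Step 3 (the network).} Put $\alpha_0=\beta_{k+1}=0$. Let $V_l$ consist of the pairs of words of lengths $\alpha_l$ and $\beta_{l+1}$. For each nonzero entry $W_l(f,g)$, draw an arc of that weight
\begin{equation*}
\text{from }(f|_{\alpha_{l-1}},\,g)\in V_{l-1}\quad\text{to }(f,\,g|_{\beta_{l+1}})\in V_l.
\end{equation*}
Set $\inn(j)=(\varnothing,Y_j|_{\beta_1})$ and $\out(i)=(X_i|_{\alpha_k},\varnothing)$. Along any path the first word is extended and the second is truncated. A path from $\inn(j)$ to $\out(i)$ must therefore pass through $(X_i|_{\alpha_l},Y_j|_{\beta_{l+1}})$ for every $l$. Hence $M_{ij}$ equals \eqref{eq:product} at $(x,y)=(X_i,Y_j)$. If $k<p$, append copies of the vertices $\out(i)$, joined by arcs of weight one.
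\end{proof}

\subsection{Subquadratic evaluation}
Extend the definition \eqref{eq:pq} by putting $\ell(p,q)=1$ when $\min(p,q)=0$.

\begin{theorem}[Upper bound for all degrees]\label{thm:upper}
Every pair sum of type $(p,q)$ can be computed in $\Ot(n^{2-1/\ell(p,q)})$ time. In particular, $\widehat C$ can be computed in $\Ot(n^{2-1/\ell})$ time. The algorithm is deterministic and does not use fast matrix multiplication.
\end{theorem}
\begin{proof}
If $p'\le p$ and $q'\le q$, then $\ell(p',q')\le\ell(p,q)$. By Lemma~\ref{lem:pair} and Proposition~\ref{prop:local}, it is therefore enough to compute $S_{pq}(u,v)$ in the stated time. Exchanging $i$ and $j$ if necessary, assume $p\le q$. Put $\Delta=n^{1/\ell}$, and call a vertex \emph{heavy} if more than $\Delta$ arcs leave it.

\emph{Case 1 ($p=0$).} The cross sum is a bilinear form in $(N_{ji}^{\,q})$. By Lemma~\ref{lem:net}, it costs $\Ot(n)$.

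\emph{Case 2 ($p=q\ge1$).} By Lemma~\ref{lem:net}, the cross sum is a sum of $\Ot(1)$ expressions $\sum_{i,j}u_iv_jM_{ij}M'_{ji}$, where $M$ and $M'$ come from networks of depth $p$. Join the two networks by an arc of weight $u_i$ from $\out(i)$ to $\inn'(i)$ for each $i$, and an arc of weight $v_j$ from $\out'(j)$ to $\inn(j)$ for each $j$. The result has $2p+2=2\ell$ layers arranged in a ring, with at most $n$ arcs from each layer to the next. The expression is the total weight of the cycles that go once around the ring.

There are $O(n/\Delta)$ heavy vertices. Take them in turn, compute the total weight of the remaining cycles through the current vertex by one pass around the ring, and delete that vertex. This costs $O(n^2/\Delta)$. In the graph that remains, at most $n\Delta^{\ell-1}$ paths with $\ell$ arcs start in any one layer. List these paths for two opposite layers. Sort each list by endpoints, add the weights of paths with equal endpoints, and multiply the matching totals. The sum of these products accounts for all remaining cycles and costs $\Ot(n\Delta^{\ell-1})$.

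\emph{Case 3 ($1\le p<q$).} Apply Lemma~\ref{lem:net} to $(N_{ij}^{\,p})$. To each network add a source $j$, with an arc of weight $v_j$ to $\inn(j)$, and a sink $i$, with an arc of weight $u_i$ from $\out(i)$, for all $i$ and $j$. A path from a source to a sink now has $p+2=\ell$ arcs. We need the sum of the path weights, each multiplied by $N_{ji}^{\,q}$ for its source $j$ and its sink $i$.

The paths from $j$ to $i$ through a given vertex have total weight $\tilde u_i\tilde v_j$, where one forward pass and one backward pass give the vectors $\tilde u$ and $\tilde v$. Their contribution is $S_{0q}(\tilde u,\tilde v)$, which costs $\Ot(n)$ by Case~1. Treating and deleting the heavy vertices in turn thus costs $\Ot(n^2/\Delta)$. At most $n\Delta^{\ell-1}$ paths, or initial parts of paths of any given length, remain. We list them and evaluate $N_{ji}$ for each complete path.

In Cases 2 and 3, $n^2/\Delta=n\Delta^{\ell-1}=n^{2-1/\ell}$.
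\end{proof}

\begin{remark}[Ordinary L-comoments]\label{rem:ordinary}
The L-comoment $\lambda_m^{[XY]}$ has the kernel $x_0\sum_b\kappa_{m-1,b}\prod_{t=1}^b\ind(y_t<y_0)$. It has $y$-leaves only, and the factor $x_0$ can be absorbed in the weights of \eqref{eq:cross}. The kernel of $\lambda_m^{[YX]}$ has $x$-leaves only. Every product of two such kernels therefore falls under Case~1, and needs $\Ot(n)$ arithmetic operations. The obstruction studied below arises from ranking both variables.
\end{remark}

\subsection{A randomized unbiased estimator}
The expensive part of $\widehat C$ is of order $n^{-2}$, and it can be sampled.

\begin{proposition}[Unbiased estimation in nearly linear time]\label{prop:random}
There is a randomized estimator $\widetilde C$, computable in $\Ot(n)$ time, such that $\E(\widetilde C\mid Z_1,\ldots,Z_n)=\widehat C$ and $\Var(\widetilde C)=\Var(\widehat C)+O(n^{-5})$, uniformly in the distribution of $(X,Y)$.
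\end{proposition}
\begin{proof}
A partition in \eqref{eq:expand} with at least $K-3$ blocks has at most one block that is not a singleton, so it involves at most one cross count. These partitions give pair sums of types $(1,0)$ and $(0,1)$, which we evaluate exactly in $\Ot(n)$ time. Every other partition contributes $O(n^{K-4})$ for each pair. Their total contribution to $D/(n)_K$ is therefore an average over $i\ne j$ of numbers $R_{ij}=O(n^{-2})$, each computable in $\Ot(1)$ time. Replace this average by the average over $n$ independent uniformly chosen pairs. The conditional mean is unchanged, and the conditional variance is $O(n^{-5})$.
\end{proof}

\section{Lower bounds for exact covariance estimation}\label{sec:lower}
We now show that $\widehat C$ contains a counting problem with the same nested structure as \eqref{eq:product}. The main task is to separate it from the other terms of \eqref{eq:expand}, some of which are equally expensive.

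\subsection{Embedding a counting problem in the sample}
\begin{definition}[Chain problem]\label{def:chain}
A chain problem of type $(p,q)$ consists of nonempty finite sets $I$ and $J$, four chains of partitions, and $p+q$ relations, as follows.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\cA_1,\ldots,\cA_p$ and $\cA'_1,\ldots,\cA'_q$ are partitions of $I$. In both chains, each partition refines or equals the preceding one.
\item $\cB_1,\ldots,\cB_p$ and $\cB'_1,\ldots,\cB'_q$ are partitions of $J$. In both chains, each partition refines or equals the following one.
\item $E_l\subseteq\cA_l\times\cB_l$ for $l\le p$, and $F_l\subseteq\cA'_l\times\cB'_l$ for $l\le q$.
\end{enumerate}
Its \emph{size} is $|I|+|J|+\sum|E_l|+\sum|F_l|$. Its \emph{value} $\mathcal N$ is the number of pairs $(i,j)\in I\times J$ whose classes are related in every $E_l$ and in every $F_l$.
\end{definition}

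\begin{theorem}[Embedding]\label{thm:embed}
Fix $r,s,r',s'\ge1$, with $p$ and $q$ as in \eqref{eq:pq}. The value of a chain problem of type $(p,q)$ and size $n$ can be found in $\Ot(n)$ time plus a bounded number of evaluations of $\widehat C$ on tie-free samples of size $O(n)$.
\end{theorem}
\begin{proof}
By \eqref{eq:C} and Lemma~\ref{lem:pair}, an evaluation of $\widehat C$ yields $D$ in $\Ot(n)$ further steps. We work with $D$.

\emph{Step 1 (points and rectangles).} Put $\nu=|I|+|J|$. Give the elements of $I$ the $x$-coordinates $1,\ldots,|I|$, in an order that makes every class of every $\cA_l$ consecutive. This is possible because the partitions are nested. Give them the $y$-coordinates $\nu+1,\ldots,\nu+|I|$, ordered in the same way by the $\cA'_l$. Give the elements of $J$ the $y$-coordinates $1,\ldots,|J|$, ordered by the $\cB_l$, and the $x$-coordinates $\nu+1,\ldots,\nu+|J|$, ordered by the $\cB'_l$.

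Represent a class occupying $t,\ldots,t'$ by the interval $[t-\eta,t'+\eta]$. The margin $\eta\in(0,1/2)$ depends only on the position of the partition in its chain, and it decreases strictly toward the fine end of the chain. A boundary between classes of a coarser partition is also a boundary for the finest one. Hence:
\begin{quote}
(P) An interval of $\cA_p$, $\cA'_q$, $\cB_1$, or $\cB'_1$ contains no endpoint of an interval of another member of the same chain.
\end{quote}
Each element of $E_l$ is now a rectangle in the lower left part of the plane, and each element of $F_l$ is a rectangle in the upper right part. The value $\mathcal N$ counts the tuples consisting of $i$, $j$, and one rectangle from each relation, such that the $E$-rectangles contain $(X_i,Y_j)$ and the $F$-rectangles contain $(X_j,Y_i)$.

Choose one of the four corner positions for each relation. The resulting \emph{base sample} consists of the points of $I$ and $J$, the chosen corner of each rectangle, and the origin. Its points have $p+q+3$ \emph{colors}, namely $I$, $J$, the $E_l$, the $F_l$, and $O$ for the origin. The origin lies below and to the left of all other points. Ties occur only within a color, and we break them by an arbitrarily small perturbation.

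\emph{Step 2 (replication).} Replace every base point of color $g$ by $w_g$ points on a very short increasing segment. An assignment of the slots of $\Gamma$ to the new sample induces a map from the slots to the base points. An edge whose ends go to different base points is decided by those base points. If $t$ slots go to one base point of color $g$, they can be placed on its segment in $e\binom{w_g}{t}$ ways. Here $e$ is the number of orderings of these slots in which each leaf precedes its center, when both are among them. Thus $D$ is a polynomial of degree at most $K$ in the $w_g$. Its coefficients follow by interpolation from the values with all $w_g\in\{K,\ldots,2K\}$.

Put $K_0=K-2-2p-2q$, which is nonnegative by \eqref{eq:pq}. We extract the coefficient of the monomial
\begin{equation}\label{eq:monomial}
w_O^{K_0}\prod_{g\ne O}w_g.
\end{equation}
For $t\ge1$, the polynomial $\binom wt$ is divisible by $w$. Hence only maps that use exactly one base point of each color $g\ne O$ contribute. Such a map is given by a coloring $\psi$ of the slots and a choice $z=(z_g)$ of one base point of each color. The coefficient is therefore
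\begin{equation}\label{eq:coef}
\sum_\Gamma\kappa_\Gamma\sum_\psi\mu_{\Gamma,\psi}\sum_z\chi_{\Gamma,\psi}(z).
\end{equation}
In this formula, $\chi_{\Gamma,\psi}(z)$ is the product of the indicators of the edges that join different colors. The number $\mu_{\Gamma,\psi}$ is the coefficient of \eqref{eq:monomial} in $\prod_ge_g\binom{w_g}{t_g}$, where $t_g$ slots have color $g$ and $e_g$ counts their admissible orderings. It vanishes unless $t_O\ge K_0$, that is, unless
\begin{equation}\label{eq:budget}
\text{at most }2+2p+2q\text{ slots have a color other than }O.
\end{equation}
Since \eqref{eq:coef} never compares two points of the same color, it does not depend on how ties were broken.

\emph{Step 3 (signed sum over corners).} Give the lower left and upper right corners the sign $+$, and the other two corners the sign $-$. Add \eqref{eq:coef} over the $4^{p+q}$ choices of corners, each multiplied by the product of its signs. Fix $\Gamma$, $\psi$, $i$, $j$, and one rectangle from each relation. The signed sum applies to $\chi_{\Gamma,\psi}$ the difference ``lower endpoint minus upper endpoint'' in both coordinates of each rectangle. We determine the colorings for which the result can be nonzero.

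By (P), moving the point of color $E_p$ between the two ends of its $x$-interval changes no comparison except one with the point of color $I$. There must therefore be an $x$-edge joining the colors $E_p$ and $I$. In the same way, there must be a $y$-edge joining $F_q$ and $I$, a $y$-edge joining $E_1$ and $J$, and an $x$-edge joining $F_1$ and $J$.

Every edge has a center at one end, and there are only two centers. If neither center has color $I$, their colors are $E_p$ and $F_q$. Neither then has color $J$, so their colors are also $E_1$ and $F_1$, and $p=q=1$. The same argument applies if neither center has color $J$. Hence either the centers have colors $I$ and $J$, or $p=q=1$ and they have colors $E_1$ and $F_1$.

\emph{Step 4 (the remaining terms).} Suppose first that the centers have colors $I$ and $J$. An $x$-comparison of $E_l$ with $J$ does not depend on the corner, and neither does a $y$-comparison of $E_l$ with $I$. Each color $E_l$ must therefore be given to an $x$-leaf of the $I$-center and to a $y$-leaf of the $J$-center. Likewise, each $F_l$ must be given to a $y$-leaf of the $I$-center and to an $x$-leaf of the $J$-center. By \eqref{eq:budget}, all other slots have color $O$, and their constraints hold automatically.

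Each of the $p+q$ rectangle colors contributes the linear coefficient of $2\binom w2=w^2-w$, which is $-1$. The colors $I$, $J$, and $O$ each contribute one. Thus $\mu_{\Gamma,\psi}=(-1)^{p+q}$. For an interval $[x^-,x^+]$,
\begin{equation}\label{eq:diff}
\ind(x^-<X_i)-\ind(x^+<X_i)=\ind(X_i\in[x^-,x^+]).
\end{equation}
By Step~1, each such coloring therefore contributes $(-1)^{p+q}\mathcal N$. If the first center has color $I$, there are $(a)_p(b)_q(a')_q(b')_p$ such colorings. By \eqref{eq:deriv}, their sum over $\Gamma$ with the weights $\kappa_\Gamma$ is
\begin{equation*}
\Lambda_{pq}=P_r^{(p)}(1)\,P_s^{(q)}(1)\,P_{r'}^{(q)}(1)\,P_{s'}^{(p)}(1).
\end{equation*}
This number is positive, because $p\le r,s'$ and $q\le r',s$. If the first center has color $J$, the corresponding sum is $\Lambda_{qp}\ge0$.

Suppose finally that $p=q=1$ and that the centers have colors $E_1$ and $F_1$. The four edges of Step~3 give two leaves the color $I$ and two leaves the color $J$. By \eqref{eq:budget}, the other slots have color $O$, so $\mu_{\Gamma,\psi}=1$. All four inequalities are reversed, which changes the sign of \eqref{eq:diff} four times. There are $2aba'b'$ such colorings, and they contribute $2\Lambda_{11}\mathcal N$ in total.

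The signed sum thus equals $(-1)^{p+q}(\Lambda_{pq}+\Lambda_{qp})\mathcal N$, or $4\Lambda_{11}\mathcal N$ when $p=q=1$. In both cases it is a known nonzero multiple of $\mathcal N$.
\end{proof}

\subsection{Optimality of the exponent}
\begin{theorem}[Lower bound for all degrees]\label{thm:clique}
Fix $r,s,r',s'\ge1$ and $\gamma\ge1$, and suppose that $\widehat C$ can be computed in $\Ot(n^\gamma)$ time. Then
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the $(2\ell-1)$-cliques of a graph with $h$ vertices can be counted in $\Ot(h^{\gamma\ell})$ time;
\item the 4-cycles of a graph with $n$ edges can be counted in $\Ot(n^\gamma)$ time.
\end{enumerate}
Hence $\gamma\ge2-1/\ell$ for combinatorial algorithms under the combinatorial clique hypothesis, and $\gamma\ge4/3$ for all algorithms under the 4-cycle conjecture.
\end{theorem}
\begin{proof}
Exchanging the two statistics exchanges $p$ and $q$, so assume $p\le q$. By Theorem~\ref{thm:embed}, it is enough to express each count as the value of a chain problem.

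(a) First let $p=q$, so that $\ell=p+1$. Let $I$ be the set of ordered cliques $(v_1,\ldots,v_p)$, and let $J$ be the set of ordered cliques $(v'_1,\ldots,v'_{p+1})$. For $l=1,\ldots,p$, classify the tuples by the following entries:
\begin{align*}
\cA_l&:\ (v_1,\ldots,v_l),&\cB_l&:\ (v'_1,\ldots,v'_{p+1-l}),\\
\cA'_l&:\ (v_{p+1-l},\ldots,v_p),&\cB'_l&:\ (v'_{l+1},\ldots,v'_{p+1}).
\end{align*}
These partitions are nested as Definition~\ref{def:chain} requires. Relate two classes if every listed vertex of the first is adjacent to every listed vertex of the second. The $E_l$ test the adjacency of $v_\alpha$ and $v'_\beta$ whenever $\alpha+\beta\le p+1$, and the $F_l$ test it whenever $\alpha+\beta\ge p+2$. Thus $\mathcal N$ is the number of ordered cliques with $2p+1=2\ell-1$ vertices.

Now let $p<q$, so that $\ell=p+2$. Let $I$ and $J$ consist of the ordered cliques $(v_0,\ldots,v_{p+1})$ and $(v'_0,\ldots,v'_{p+1})$, respectively. Use the classifications
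\begin{align*}
\cA_l&:\ (v_0,\ldots,v_l),&\cB_l&:\ (v'_0,\ldots,v'_{p+1-l}),&&l\le p,\\
\cA'_l&:\ (v_{p+2-l},\ldots,v_{p+1}),&\cB'_l&:\ (v'_l,\ldots,v'_{p+1}),&&l\le p+1.
\end{align*}
Each relation requires $v_\alpha$ and $v'_\beta$ to be adjacent for all listed entries with $\alpha,\beta\ge1$. The $E_l$ also require $v_0=v'_0$. For $l>p+1$, repeat $\cA'_{p+1}$, $\cB'_{p+1}$, and $F_{p+1}$. Again the $E_l$ cover $\alpha+\beta\le p+1$ and the $F_l$ cover $\alpha+\beta\ge p+2$. Thus $\mathcal N$ is the number of ordered cliques with $2p+3=2\ell-1$ vertices.

In both constructions, an element of $I$, of $J$, or of a relation is specified by at most $\ell$ vertices. The problem therefore has size $O(h^\ell)$ and is built in $\Ot(h^\ell)$ time.

(b) Let $I$ consist of the ordered adjacent pairs $(v_1,v_2)$, and $J$ of the ordered adjacent pairs $(v_3,v_4)$. For every $l$, let $\cA_l$, $\cA'_l$, $\cB'_l$, and $\cB_l$ classify by $v_1$, $v_2$, $v_3$, and $v_4$, respectively, and let every relation be adjacency. The size is $O(n)$, and $\mathcal N$ counts the closed walks of length four. The number of 4-cycles is $\{\mathcal N-2\sum_v\deg(v)^2+2n\}/8$.
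\end{proof}

Table~\ref{tab} lists the main cases of Theorems~\ref{thm:upper} and~\ref{thm:clique}.
\begin{table}[htbp]
\centering
\caption{Exponents for the unbiased covariance estimator, and the clique sizes that give the matching lower bounds.}\label{tab}
\begin{tabular}{lccc}
\toprule
Estimated parameters&$(p,q)$&Exponent&Clique size\\
\midrule
$\lambda_m^{[UV]}$ and $\lambda_{m'}^{[UV]}$, $m,m'\ge2$&$(1,1)$&$3/2$&$3$\\
$\lambda_m^{[UV]}$ and $\lambda_{m'}^{[VU]}$, $m'\ge m\ge3$&$(1,m-1)$&$5/3$&$5$\\
$\delta_{kk}$ and $\delta_{kk}$&$(k,k)$&$2-1/(k+1)$&$2k+1$\\
$\delta_{ks}$ and $\delta_{sk}$, $s>k$&$(k,s)$&$2-1/(k+2)$&$2k+3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Spearman's rank correlation}
For Spearman's rho the reduction can be reversed. The usual sample coefficient is
\begin{equation}\label{eq:rS}
\begin{aligned}
\widehat\rho_S&=\frac{3}{n(n^2-1)}\sum_{i,j,k}\sgn(X_i-X_j)\sgn(Y_i-Y_k)\\
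&=\frac{3(n-2)\widehat\delta_{11}+3\widehat\tau}{n+1},
\end{aligned}
\end{equation}
where $\widehat\tau$ is Kendall's tau \citep{Hoeffding1948}. Let $\widehat V$ be the symmetric unbiased estimator of $\Var(\widehat\rho_S)$ for $n\ge6$. It is obtained by applying the construction \eqref{eq:C} bilinearly to the second line of \eqref{eq:rS}. Let $V^*$ be the exact bootstrap variance of the first line of \eqref{eq:rS}. In a resample, that formula uses midranks and keeps the denominator fixed.

\begin{theorem}[Equivalence with counting 4-cycles]\label{thm:spearman}
Let $\gamma\ge1$. If one of the following quantities can be computed in $\Ot(n^\gamma)$ time, then so can all of them:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the number of 4-cycles of a graph with $n$ edges;
\item the unbiased variance estimator $\widehat V$;
\item the exact bootstrap variance $V^*$;
\item the estimator $\widehat C$, for any one choice of degrees with $p=q=1$.
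\end{enumerate}
In particular, each can be computed in $O(n^{1.48})$ time.
\end{theorem}
\begin{proof}
\emph{Step 1 ((a) and (d)).} Theorem~\ref{thm:clique}(b) reduces (a) to (d). Conversely, Proposition~\ref{prop:local} and the ring construction in the proof of Theorem~\ref{thm:upper} reduce (d), in $\Ot(n)$ time, to the total cycle weights of rings with four layers. These rings have $\Ot(n)$ arcs altogether. Merge parallel arcs, and split the weights in each layer by sign and by binary digit. Each ring is then replaced by $O(\log^4n)$ unweighted rings. The cycles around an unweighted ring are the 4-cycles of the underlying undirected graph that meet all four layers. Inclusion--exclusion over the sets of layers expresses their number by $16$ instances of (a); compare \citet[Lemmas 2.5 and 2.6]{DudekGawrychowski2020}.

\emph{Step 2 (the unbiased variance).} Put $T=\sum_{i\ne j}N_{ij}N_{ji}$, and write $A\equiv A'$ if $A-A'$ can be computed in $\Ot(n)$ time. By Theorem~\ref{thm:upper}, a pair sum with at most one cross count in each monomial is $\equiv0$.

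Take $r=s=r'=s'=1$. A term of \eqref{eq:expand} has two cross counts only if $a=b=a'=b'=1$ and each $x$-leaf is paired with the $y$-leaf of the other center. This term equals $T$, and $\kappa_\Gamma=16$. Hence $\widehat C\equiv-16T/(n)_6$.

Kendall's tau has the kernel $4\cdot\ind(x_1<x_0,\ y_1<y_0)-1$, with a single leaf that is constrained in both coordinates. The proof of Lemma~\ref{lem:pair} applies to products involving this kernel. A cross count requires a leaf of each center, so each term has at most one. The estimated variance of $\widehat\tau$ and its estimated covariance with $\widehat\delta_{11}$ are therefore $\equiv0$. By \eqref{eq:rS},
\begin{equation*}
\widehat V\equiv-\frac{144(n-2)^2}{(n+1)^2(n)_6}\,T.
\end{equation*}

\emph{Step 3 (the bootstrap variance).} Square the triple sum in \eqref{eq:rS}, and group the six resampling positions by their pattern of equalities. Its bootstrap second moment is $\sum_\Pi(n)_{|\Pi|}n^{-|\Pi|}T_\Pi$, where $\Pi$ runs over the partitions of the six slots. Here $T_\Pi$ is the sum of the product of the four signs over all assignments of observations, not necessarily distinct, to the blocks of $\Pi$.

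Let $i$ and $j$ be the observations assigned to the centers. The terms with $i=j$ form a single sum of a polynomial in $n$ and $\xi_i$, and the bootstrap mean is a combination of sums of the same kind. Now let $i\ne j$ and fix the orientation. A leaf in the block of a center contributes a constant. Any other block contributes a sum over $k$ of a product of signs. For $k\ne i,j$, write each sign as twice an indicator minus one. As in Lemma~\ref{lem:pair}, the sum is then affine in $n,\xi_i,\xi_j,N_{ij},N_{ji}$. It involves a cross count only if the block contains the $x$-leaf of one center and the $y$-leaf of the other. Exactly one partition has two such blocks. It has four blocks in all, and its $T_\Pi$ is $\equiv16T$. Thus
\begin{equation*}
V^*\equiv\frac{144\,(n)_4}{n^6(n^2-1)^2}\,T.
\end{equation*}

Steps 2 and 3 show that (b), (c), and (d) with all degrees equal to one are each equivalent to computing $T$. The last assertion follows from the bound for (a) in Appendix~\ref{app}.
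\end{proof}

\subsection{Multivariate Spearman's rho}
For a vector in $\mathbb R^d$ with continuous margins, let $U^{(1)},\ldots,U^{(d)}$ be the probability transforms of its coordinates. A standard multivariate Spearman's rho is a nonconstant affine function of $\E(U^{(1)}\cdots U^{(d)})$ \citep{SchmidSchmidt2007}. This moment has the kernel $\prod_{t=1}^d\ind(z_t^{(t)}<z_0^{(t)})$, with one leaf for each coordinate. For $n\ge2d+2$, let $\widehat V_d$ be the estimator \eqref{eq:C} of the variance of its U-statistic.

\begin{theorem}[Quadratic barrier]\label{thm:multi}
For fixed $d$, the U-statistic can be computed in $\Ot(n)$ time and $\widehat V_d$ in $\Ot(n^2)$ time. Under the strong exponential time hypothesis, for every $\varepsilon>0$ and all sufficiently large $d$, no algorithm computes $\widehat V_d$ in $O(n^{2-\varepsilon})$ time.
\end{theorem}
\begin{proof}
Formula \eqref{eq:expand} and its one-center version remain valid, and every $n_B$ is obtained from an orthogonal range count. This gives both upper bounds.

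For the lower bound, let $I$ and $J$ be sets of $n$ binary vectors of length at most $c\log_2n$, and take $d\ge\max(3,3c)$. Divide the positions into $d$ groups of size at most $1+\frac13\log_2n$. Let $\cA_t$ and $\cB_t$ classify $I$ and $J$ by their entries in group $t$, and let $E_t$ relate two classes if these entries are orthogonal. Then $|E_t|\le4n^{2/3}$. The number $\mathcal N$ of pairs related in every $E_t$ is the number of orthogonal pairs.

We repeat the proof of Theorem~\ref{thm:embed}, with indices taken modulo $d$. On axis $t$, place $I$ in an order that makes the classes of $\cA_t$ consecutive. On a disjoint part of the same axis, place $J$ in an order that does this for $\cB_{t-1}$. An element of $E_t$ becomes a rectangle in the coordinates $t$ and $t+1$. On every other axis, give the color $E_t$ its own constant value, outside these two parts. We omit the origin, replicate the points along the main diagonal, extract the coefficient of $w_Iw_J\prod_tw_{E_t}$, and take the signed sum over corners.

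A coloring can contribute only if, for every $t$, an edge on axis $t$ joins $E_t$ to $I$ and an edge on axis $t+1$ joins $E_t$ to $J$. If no center had color $I$, all $d\ge3$ colors $E_t$ would be colors of centers, which is impossible. The same holds for $J$. The centers thus have colors $I$ and $J$, and their order determines the colors of all $2d$ leaves. Each $E_t$ receives two leaves, so the signed sum is $2(-1)^d\mathcal N$. An $O(n^{2-\varepsilon})$ algorithm for $\widehat V_d$, with $\varepsilon<1$, therefore detects an orthogonal pair in $O(n^{2-\varepsilon})$ time. For $c=c(\varepsilon)$ as in Appendix~\ref{app}, this contradicts the hypothesis.
\end{proof}

\section{Discussion}\label{sec:discussion}
The cost of exact covariance estimation depends on how two kernels can share observations. If a shared observation is compared with one center in $x$ and with the other in $y$, it produces a cross count. Powers of one cross count are cheap. Products of the two opposite cross counts close a ring, and their exponents determine the cost. Kendall's tau has too few leaves to produce both counts, and an ordinary L-comoment has leaves in only one coordinate. Spearman's rho already produces both.

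\citet{SeenoiPark2026} showed that the estimators in the two directions can be strongly correlated, so that their covariance should not be ignored. Table~\ref{tab} shows that, after ranking, these entries are also the most expensive ones from order three onward.

The lower bounds have two limitations. They concern exact evaluation, and Proposition~\ref{prop:random} shows that a user who needs only unbiasedness can avoid them by giving up a little variance. They are also conditional, although the reductions themselves are not. In Theorem~\ref{thm:clique}, some restriction on the algorithm is necessary for the exponent $2-1/\ell$, since fast matrix multiplication lowers $3/2$ to below $1.48$.

The best exponent for unrestricted algorithms remains open when $\ell\ge3$. The logarithmic factors in Theorem~\ref{thm:upper} grow with the degrees, and we have not optimized them or run numerical experiments. For short records, direct use of \eqref{eq:pairsum} with a prefix table takes $O(n^2)$ time and is simpler.

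\section{Conclusion}\label{sec:conclusion}
The minimum-variance unbiased covariance estimator of any two rank L-comoments can be computed with the subquadratic exponent $2-1/\ell$. Under the combinatorial clique hypothesis, no combinatorial algorithm improves this exponent for any choice of degrees. For Spearman's rho, the unbiased variance estimator and the exact bootstrap variance have the same complexity as counting 4-cycles, up to logarithmic factors. Under the strong exponential time hypothesis, the exponent for multivariate Spearman's rho tends to two. Subject to these hypotheses, the exact variance estimate of a rank statistic can be polynomially more expensive than the statistic itself.

\appendix
\section*{Appendix}
\section{Preliminaries on estimation and complexity}\label{app}

\paragraph{Uniqueness.} The unordered sample is sufficient and complete for the family of absolutely continuous distributions \citep{BellEtAl1960}. A symmetric unbiased estimator is therefore unique almost everywhere, and it has minimum variance among all unbiased estimators.

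\paragraph{Distinct indices.} For finite sets $S_1,\ldots,S_t$, the number of tuples in $S_1\times\cdots\times S_t$ with distinct entries is
\begin{equation}\label{eq:mobius}
\sum_\Pi\prod_{B\in\Pi}(-1)^{|B|-1}(|B|-1)!\,\Bigl|\bigcap_{v\in B}S_v\Bigr|,
\end{equation}
where $\Pi$ runs over the partitions of $\{1,\ldots,t\}$. This is M\"obius inversion on the partition lattice \citep{Rota1964}.

\paragraph{Range counting.} In fixed dimension, $n$ points can be preprocessed in $\Ot(n)$ time so that the number of points in any axis-parallel box is found in $\Ot(1)$ time \citep{Bentley1980}.

\paragraph{Four-cycles.} The 4-cycles of a graph with $n$ edges can be counted with the exponent $(4\omega-1)/(2\omega+1)<1.48$, where $\omega<2.373$ is the exponent of matrix multiplication \citep{VassilevskaEtAl2015,DudekGawrychowski2020}. The \emph{4-cycle conjecture} states that, for every $\varepsilon>0$, no algorithm detects a 4-cycle in $O(n^{4/3-\varepsilon})$ time \citep{DahlgaardEtAl2017}; it is Conjecture~2 of \citet{DudekGawrychowski2020}.

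\paragraph{Cliques.} The \emph{combinatorial clique hypothesis} states that, for every $k\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $k$-clique in a graph with $h$ vertices in $O(h^{k-\varepsilon})$ time \citep{AbboudEtAl2018,LincolnEtAl2018}. The word ``combinatorial'' has its customary informal meaning, which excludes fast matrix multiplication. Our reductions use only enumeration, sorting, range counting, and interpolation of bounded size.

\paragraph{Orthogonal vectors.} The \emph{strong exponential time hypothesis} states that, for every $\varepsilon>0$, there is a $k$ such that $k$-SAT with $t$ variables cannot be solved in $O(2^{(1-\varepsilon)t})$ time. It has the following consequence \citep{ImpagliazzoEtAl2001,Williams2005}. For every $\varepsilon>0$ there is a $c(\varepsilon)$ such that no $O(n^{2-\varepsilon})$ algorithm decides whether two sets of $n$ binary vectors of length at most $c(\varepsilon)\log_2n$ contain an orthogonal pair, with one vector from each set.

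{\small
\begin{thebibliography}{99}
\bibitem[Abboud et al.(2018)]{AbboudEtAl2018} Abboud, A., Backurs, A., and Vassilevska Williams, V. (2018). If the current clique algorithms are optimal, so is Valiant's parser. \emph{SIAM Journal on Computing}, 47, 2527--2555.
\bibitem[Alon et al.(1997)]{AlonYusterZwick1997} Alon, N., Yuster, R., and Zwick, U. (1997). Finding and counting given length cycles. \emph{Algorithmica}, 17, 209--223.
\bibitem[Bell et al.(1960)]{BellEtAl1960} Bell, C. B., Blackwell, D., and Breiman, L. (1960). On the completeness of order statistics. \emph{Annals of Mathematical Statistics}, 31, 794--797.
\bibitem[Beniamini and Lavee(2025)]{BeniaminiLavee2025} Beniamini, G. and Lavee, N. (2025). Counting permutation patterns with multidimensional trees. In \emph{Proceedings of ICALP 2025}.
\bibitem[Bentley(1980)]{Bentley1980} Bentley, J. L. (1980). Multidimensional divide-and-conquer. \emph{Communications of the ACM}, 23, 214--229.
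\bibitem[Brahimi et al.(2015)]{BrahimiChebanaNecir2015} Brahimi, B., Chebana, F., and Necir, A. (2015). Copula representation of bivariate L-moments: a new estimation method for multiparameter two-dimensional copula models. \emph{Statistics}, 49, 497--521.
\bibitem[Cliff and Charlin(1991)]{CliffCharlin1991} Cliff, N. and Charlin, V. (1991). Variances and covariances of Kendall's tau and their estimation. \emph{Multivariate Behavioral Research}, 26, 693--707.
\bibitem[Curticapean et al.(2017)]{CurticapeanDellMarx2017} Curticapean, R., Dell, H., and Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. In \emph{Proceedings of STOC 2017}.
\bibitem[Dahlgaard et al.(2017)]{DahlgaardEtAl2017} Dahlgaard, S., Knudsen, M. B. T., and St\"ockel, M. (2017). Finding even cycles faster via capped $k$-walks. In \emph{Proceedings of STOC 2017}.
\bibitem[Dudek and Gawrychowski(2020)]{DudekGawrychowski2020} Dudek, B. and Gawrychowski, P. (2020). Counting 4-patterns in permutations is equivalent to counting 4-cycles in graphs. In \emph{Proceedings of ISAAC 2020}. arXiv:2010.00348.
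\bibitem[Elamir and Seheult(2004)]{ElamirSeheult2004} Elamir, E. A. H. and Seheult, A. H. (2004). Exact variance structure of sample L-moments. \emph{Journal of Statistical Planning and Inference}, 124, 337--359.
\bibitem[Even-Zohar and Leng(2021)]{EvenZoharLeng2021} Even-Zohar, C. and Leng, C. (2021). Counting small permutation patterns. In \emph{Proceedings of SODA 2021}.
\bibitem[Hoeffding(1948)]{Hoeffding1948} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19, 293--325.
\bibitem[Hosking(1990)]{Hosking1990} Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. \emph{Journal of the Royal Statistical Society B}, 52, 105--124.
\bibitem[Hutson and Ernst(2000)]{HutsonErnst2000} Hutson, A. D. and Ernst, M. D. (2000). The exact bootstrap mean and variance of an L-estimator. \emph{Journal of the Royal Statistical Society B}, 62, 89--94.
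\bibitem[Impagliazzo et al.(2001)]{ImpagliazzoEtAl2001} Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 512--530.
\bibitem[Kallenberg and Ledwina(1999)]{KallenbergLedwina1999} Kallenberg, W. C. M. and Ledwina, T. (1999). Data-driven rank tests for independence. \emph{Journal of the American Statistical Association}, 94, 285--301.
\bibitem[Li et al.(2015)]{LiEtAl2015} Li, Y., Yang, H., Martin, E. R., Ho, K. L., and Ying, L. (2015). Butterfly factorization. \emph{Multiscale Modeling and Simulation}, 13, 714--732.
\bibitem[Lincoln et al.(2018)]{LincolnEtAl2018} Lincoln, A., Vassilevska Williams, V., and Williams, R. (2018). Tight hardness for shortest cycles and paths in sparse graphs. In \emph{Proceedings of SODA 2018}.
\bibitem[Rota(1964)]{Rota1964} Rota, G.-C. (1964). On the foundations of combinatorial theory I. Theory of M\"obius functions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 2, 340--368.
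\bibitem[Schmid and Schmidt(2007)]{SchmidSchmidt2007} Schmid, F. and Schmidt, R. (2007). Multivariate extensions of Spearman's rho and related statistics. \emph{Statistics and Probability Letters}, 77, 407--416.
\bibitem[Seenoi and Park(2026)]{SeenoiPark2026} Seenoi, P. and Park, J.-S. (2026). Exact covariance structure and efficient computation for L-comoments. arXiv preprint, October 2026.
\bibitem[Serfling and Xiao(2007)]{SerflingXiao2007} Serfling, R. and Xiao, P. (2007). A contribution to multivariate L-moments: L-comoment matrices. \emph{Journal of Multivariate Analysis}, 98, 1765--1781.
\bibitem[Vassilevska Williams et al.(2015)]{VassilevskaEtAl2015} Vassilevska Williams, V., Wang, J. R., Williams, R., and Yu, H. (2015). Finding four-node subgraphs in triangle time. In \emph{Proceedings of SODA 2015}.
\bibitem[Williams(2005)]{Williams2005} Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science}, 348, 357--365.
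\bibitem[Zhong et al.(2026)]{ZhongEtAl2026} Zhong, S., Yang, Y., Gong, D., and Fu, J. (2026). Finite-sample unbiased variance of MMD under unbalanced sampling: exact estimation and quasi-linear computation. arXiv:2601.13874.
\end{thebibliography}
}
\end{document}
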